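# Repairing violated non-anticipativity constraints under decision dependent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decisions determine the times at which uncertain parameters are resolved and the scenario set is a Cartesian product, non-anticipativity need only be imposed on pairs of scenarios that differ in one parameter. We ask how far from non-anticipative a solution can be if it violates the constraints of only a few such pairs. For equiprobable scenarios, $m$ violated pairs can always be repaired by changing at most $m$ scenarios, whatever the numbers of periods and parameters. For independent parameters we give a bound for every level of violation, achieved by re-planning on one sampled forecast. The bound is sharp when the parameters are uniform on sets of equal size. Under relatively complete recourse and bounded costs it yields the best general exact penalty coefficient. For dependent parameters, an expansion constant determines the best linear error bound within a factor of two. For independent parameters we also bound the number of early observations needed to carry out a solution unchanged with high probability, and show that exponential growth in the violation is unavoidable.

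## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,\ t,\ s$ | Source of uncertainty, stage, scenario |
| $I,\ T,\ S$ | Numbers of sources, periods and scenarios |
| $q_i$ | Number of realizations of source $i$ |
| $p$ | Smallest probability of a realization of a source |
| $u^s_t$ | Decisions of plan $u$ in stage $t$, scenario $s$ |
| $\tau^s_i$ | Last stage decided before source $i$ is resolved in scenario $s$ |
| $V(u)$ | Total violation of plan $u$ |
| $W(u)$ | Largest probability with which an implementable plan agrees with $u$ |

## 1. Introduction

In many planning problems, an uncertain parameter is observed only after an investment has been made. Whether two scenarios can be told apart then depends on the decisions, and the non-anticipativity constraints become conditional.

Goel and Grossmann [7] formulate these constraints for all pairs of scenarios. They prove that, on a product scenario set, the conditional constraints are needed only for pairs that differ in a single parameter. Gupta and Grossmann [8] restrict the pairs to consecutive realizations. Apap and Grossmann [2] give further reductions in the presence of exogenous uncertainty. Boland et al. [3] characterize the minimal sufficient sets of pairs for general scenario sets.

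These theorems concern solutions that satisfy every retained constraint. The solutions produced by scenario decomposition usually violate some of them, and in [7] they are rounded by a majority vote for which no guarantee is given. This raises a question about the reduction itself: *is a solution that violates few of the retained constraints close to one that violates none?* One might expect a negative answer. A single changed investment alters what is observed, and hence which constraints apply in all later periods.

Related work treats other questions. Şener et al. [16] restore non-anticipativity at bounded cost in a particular energy model. Mercier and Van Hentenryck [12] and Vera and Banerjee [17] bound the loss of an online policy by its disagreements with a clairvoyant solution. Yang et al. [18] analyze re-solving from samples for online allocation. To our knowledge, no error bound for the reduced constraints has been given.

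In this paper we show that the answer is positive, with constants that do not depend on the numbers of periods and sources. The main result, Theorem 1, assumes independent sources. It bounds the probability of the scenarios that must be changed, and it gives the exact worst case for uniform sources with equally many realizations. The reduction of [7] corresponds to zero violation. The repair algorithm is the deterministic re-solving approach used as a baseline in [7], with the mean forecast replaced by a random one.

We also consider a second remedy, suggested by the small exploratory investment in the first example of [7]. The solution is kept, and some observations are bought ahead of time. For independent sources we obtain a multistage counterpart of Friedgut's junta theorem [5]. In contrast, the multistage counterpart of Huang's sensitivity theorem [10] is false.

Section 2 states the known results that we use. Sections 3 and 4 describe the problem and the notation. Section 5 presents the repair algorithm and section 6 the error bounds. Section 7 treats early observations, and section 8 gives the extremal examples.

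## 2. Background

Consider a finite product probability space and a random point $s$. Let $s^{(i)}$ be obtained by redrawing coordinate $i$ independently. For a set $A$ of probability $\alpha$, put
$$\partial_i(A)=\Pr\{s\in A,\ s^{(i)}\notin A\}.$$
We use four known facts.

**(F1)** (Efron and Stein [4].) $\alpha(1-\alpha)\le\sum_i\partial_i(A)$.

**(F2)** (Harper [9].) In the uniform cube $\{0,1\}^n$, at least $|A|\log_2(1/\alpha)$ edges leave a nonempty set $A$.

**(F3)** (Hypercontractivity [14, Chapter 10].) Suppose every value of every coordinate has probability at least $p$. Let $g=\sum_J g_J$ be the orthogonal decomposition of a real function over sets $J$ of coordinates. Then
$$\sum_J(\sqrt p/3)^{|J|}\,\|g_J\|_2^2\le\|g\|_{4/3}^2 .$$

**(F4)** Suppose that at every point of $\{0,1\}^n$, at most $d$ single-bit flips change a given Boolean function. Then the function has degree at most $d^2$ (Huang [10]). Hence it can be evaluated by adaptively reading at most $2d^6$ bits (Midrijanis [13]).

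## 3. Problem description

We follow the model of [7]. There are $T$ periods and $I$ sources. Source $i$ has a parameter $\theta_i$ in a finite set $\Theta_i$ of size $q_i\ge2$. In period $t$, decisions $y_t$ and binary decisions $b_t=(b_{i,t})_i$ are taken first. The parameter $\theta_i$ is then observed if $b_{i,t}=1$, and decisions $x_t$ follow. An exogenous parameter of period $t$ is treated as a source whose $b$-variables are fixed so that it is resolved in period $t$.

Decisions that share the same information form a *stage*:
$$u_t=(x_{t-1},y_t,b_t),\qquad t=1,\dots,T+1,$$
where undefined components are omitted.

**Standing assumption.** Except in Theorem 3 and where a remark says otherwise, the scenario set is $\mathcal S=\times_i\Theta_i$ and the sources are independent. Their joint distribution is $P=\times_iP_i$, and $p>0$ is the smallest probability of a realization of any source.

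Our bounds concern the non-anticipativity constraints. The constraints within each scenario are taken into account in Corollary 2.

## 4. Notations and definitions

A *plan* $u$ assigns a trajectory $u^s=(u^s_1,\dots,u^s_{T+1})$ to every scenario. We write $u^s_{[t]}$ for its first $t$ stages. Let $\tau^s_i$ be the first period with $b^s_{i,t}=1$, or $T+1$ if there is none. The history $u^s_{[t]}$ determines which sources have $\tau^s_i\le t$, together with their times.

Let $\mathcal D(s,s')$ be the set of sources in which $s$ and $s'$ differ. A pair of distinct scenarios is *violated* if
$$u^s_{[t]}\ne u^{s'}_{[t]}\qquad\text{for}\quad t=\min_{i\in\mathcal D(s,s')}\tau^s_i .\tag{1}$$
If the two histories in (1) are equal, the minimum is the same for $s'$. The definition is therefore symmetric, as in Theorem 1 of [7]. A scenario paired with itself is never violated.

A plan is *implementable* if no pair is violated. This expresses constraints (4)–(8) of [7]. A *policy* chooses the decisions of each stage from the observations made before that stage. By induction on the stage, the plan generated by a deterministic policy is implementable.

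Scenarios with $\mathcal D(s,s')=\{i\}$ are *neighbors in direction $i$*. The reduced model of [7] retains the constraints of all neighboring pairs. Let $r_i(s)$ be the probability, given $s$, that $\{s,s^{(i)}\}$ is not violated. Define
$$V(u)=\sum_{i=1}^I\mathbb E\,[1-r_i(s)],\qquad W(u)=\max_{\bar u\ \text{implementable}}P\{s:\bar u^s=u^s\}.$$
Thus $V$ involves only neighboring pairs, while $1-W$ is the distance from the implementable plans.

For each scenario $s$, list the sources by increasing $\tau^s_i$, breaking ties by index. Let $i_j(s)$ be the $j$th source and $t_j(s)$ its time, with $t_0(s)=0$. The *block* $B_j(s)$ consists of $s$ and those neighbors $s'$ in direction $i_j(s)$ for which $\{s,s'\}$ is not violated. Put $\rho_j(s)=r_{i_j(s)}(s)$.

**Proposition 1.**

*(a) If $s'\in B_j(s)$, then $i_l(s')=i_l(s)$ and $t_l(s')=t_l(s)$ for all $l\le j$.*

*(b) For each $j$, the blocks $B_j(\cdot)$ partition $\mathcal S$. The function $\rho_j$ is constant on each block, and $p\le\rho_j\le1$.*

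*(c) $\sum_j\mathbb E[1-\rho_j]=V(u)$.*

*Proof.* See Appendix A. □

## 5. Repair algorithm

The algorithm follows the plan of a forecast scenario. It overwrites the forecast, one source at a time, as the true scenario $s$ is observed.

**Step 1** *Initialization:* Draw a forecast $\sigma_0$ from $P$, independently of $s$.

**Step 2** *Updates:* For $j=1,\dots,I$, let $i=i_j(\sigma_{j-1})$ and $t=t_j(\sigma_{j-1})$.

- (a) Carry out those stages of $u^{\sigma_{j-1}}_{[t]}$ that have not yet been carried out.
- (b) Obtain $\sigma_j$ from $\sigma_{j-1}$ by inserting the true value of $\theta_i$.
- (c) If $\sigma_j\notin B_j(\sigma_{j-1})$, the run *fails*. Finish it with any deterministic policy and stop.

**Step 3** *Completion:* Carry out the remaining stages of $u^{\sigma_I}$.

If $t\le T$, the value used in (b) has been observed. If $t=T+1$, no decisions remain, and (b) and (c) serve only the analysis. Hence the algorithm is a deterministic policy for each fixed $\sigma_0$. Apart from finishing a failed run, it evaluates the plan in at most $I+1$ scenarios.

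Suppose that updates $1,\dots,j$ have succeeded. By induction and Proposition 1(a), the decisions taken are the first $t_j(\sigma_j)$ stages of $u^{\sigma_j}$, and the overwritten sources are $i_1(\sigma_j),\dots,i_j(\sigma_j)$. This has two consequences.

- **(i)** Each update overwrites a new source $i$. Given the run so far, the inserted value has distribution $P_i$.
- **(ii)** A run that does not fail has $\sigma_I=s$ and carries out exactly $u^s$.

Replacing coordinates in the order in which they are read is the hybrid argument of O'Donnell et al. [15]. There the order comes from a decision tree. Here it comes from a plan that may be anticipative, and Proposition 1 takes the place of the tree.

## 6. Error bounds

For $0<w\le1$, define
$$\psi(w)=\max_{k=0,1,2,\dots}\Big\{k(1-p)+1-\frac{w}{p^k}\Big\}.\tag{2}$$

**Proposition 2.** *The function $\psi$ is convex and strictly decreasing. It interpolates $(1-p)\log_pw$ linearly between the points $w=p^k$. Moreover,*
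$$\psi(rw)\le\psi(w)+1-r\qquad\text{for all } r\in[p,1],\ w\in(0,1].\tag{3}$$

*Proof.* Term $k+1$ of (2) minus term $k$ equals $(1-p)(1-w/p^{k+1})$. So term $k$ is the maximum on $[p^{k+1},p^k]$. This gives the first two assertions and the identity $\psi(pw)=\psi(w)+1-p$. Hence (3) is an equality at $r=p$ and at $r=1$. Its left side is convex in $r$ and its right side is affine, so it holds in between. □

**Theorem 1.** *For independent sources, every plan $u$ satisfies*
$$\psi(W(u))\le V(u).\tag{4}$$
*In particular,*
$$W(u)\ge1-V(u)\qquad\text{and}\qquad W(u)\ge p^{\,V(u)/(1-p)}.$$
*The same inequalities hold with $W(u)$ replaced by the probability that the repair algorithm does not fail.*

*For each $q\ge2$, among problems whose sources are uniform on $q$ values, equality holds in (4) for a set of values of $V$ that is dense in $[0,\infty)$.*

*Proof.* Define functions $g_j:\mathcal S\to(0,1]$ by $g_I\equiv1$ and
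$$g_{j-1}(\sigma)=\rho_j(\sigma)\;\mathbb E[g_j\mid B_j(\sigma)].$$
By (i), update $j$ from forecast $\sigma$ succeeds with probability $\rho_j(\sigma)$. Given success, the new forecast has distribution $P$ conditioned on $B_j(\sigma)$. The probability that the run does not fail is therefore $\mathbb E g_0$.

By (3) and Jensen's inequality,
$$\psi(g_{j-1}(\sigma))\le1-\rho_j(\sigma)+\mathbb E[\psi(g_j)\mid B_j(\sigma)].$$
Average over $\sigma\sim P$. Since the blocks partition $\mathcal S$, we get
$$\mathbb E\psi(g_{j-1})\le\mathbb E[1-\rho_j]+\mathbb E\psi(g_j).$$
Sum over $j$, and use $\psi(1)=0$ and Proposition 1(c). A second application of Jensen's inequality gives
$$\psi(\mathbb Eg_0)\le\mathbb E\psi(g_0)\le V(u).$$
Some fixed forecast has $g_0(\sigma_0)\ge\mathbb Eg_0$. It generates an implementable plan, so $W(u)\ge\mathbb Eg_0$ by (ii). This proves (4).

The term $k=0$ gives $\psi(w)\ge1-w$. Also $\psi(w)\ge(1-p)\log_pw$, because a convex function lies below its chords. These imply the two particular bounds. Equality is established in Example 1. □

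**Corollary 1.** *Let the scenarios be equiprobable, and suppose that $m_i$ neighboring pairs in direction $i$ are violated.*

*(a) The plan can be made implementable by changing at most $\sum_i2m_i/q_i\le\sum_im_i$ scenarios.*

*(b) Order each $\Theta_i$, and let $m_i'$ count only those violated pairs in direction $i$ whose realizations are consecutive, as in [8]. Then changing at most $\sum_iq_im_i'/2$ scenarios suffices.*

*Proof.* Here $S\,V(u)=\sum_i2m_i/q_i$, which gives (a).

For (b), fix all sources except $i$. On the resulting $q_i$ scenarios, not being violated means having the same history through stage $\tau_i$, which is an equivalence relation. So every violated pair encloses a violated consecutive pair. A consecutive pair is enclosed by at most $q_i^2/4$ pairs. Thus $m_i\le q_i^2m_i'/4$. □

We now include the remaining constraints. Let $\mathcal U^s\neq\emptyset$ be the set of trajectories that are feasible in scenario $s$, and let $f^s$ be the cost in that scenario. Let $\phi$ be the infimum of $\mathbb Ef^s(u^s)$ over implementable plans with $u^s\in\mathcal U^s$ for all $s$. Call a history *admissible for $s$* if it extends to a member of $\mathcal U^s$. We use relatively complete recourse in the following form.

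**(R)** If $(u_1,\dots,u_t)$ is admissible for $s$, then it is admissible for every $s'$ that agrees with $s$ on the sources resolved by $(u_1,\dots,u_{t-1})$.

**Corollary 2.** *Assume independent sources and (R). Suppose that each $f^s$ varies by at most $\Delta$ on $\mathcal U^s$. Then*
$$\phi=\inf\big\{\mathbb Ef^s(u^s)+\Delta\,V(u)\ :\ u^s\in\mathcal U^s\ \ \forall s\big\}.\tag{5}$$
*No smaller coefficient than $\Delta$ is valid for all such problems.*

*Proof.* Implementable plans have $V=0$, so the right side is at most $\phi$.

For the reverse inequality, apply the repair algorithm to a plan with $u^s\in\mathcal U^s$ for all $s$. Suppose the run fails at update $j$, after $t$ stages. Its history is admissible for $\sigma_{j-1}$, which agrees with $s$ on all sources resolved before stage $t$. By (R), the history is admissible for $s$.

At each later stage, select a scenario consistent with the observations and extend the history admissibly for that scenario. By (R), this is possible and preserves admissibility for $s$. With the best forecast, we obtain a feasible implementable plan that differs from $u$ with probability at most $V(u)$. Its expected cost is at most $\mathbb Ef^s(u^s)+\Delta V(u)$. Example 2 proves the last assertion. □

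Continuous decisions often violate many constraints by small amounts. To treat this case, write $u_t=(\beta_t,z_t)$, where $\beta_t$ contains $b_t$ and $z_t$ is a real vector. The parts $\beta$ form a plan of their own. Using the Euclidean norm, define
$$Q=\sum_i\mathbb E\Big[\mathbf 1\big\{\{s,s^{(i)}\}\text{ is not violated by }\beta\big\}\sum_{t\le\tau^s_i}\big\|z^s_t-z^{s^{(i)}}_t\big\|^2\Big].$$
We need an operator inequality of the type that underlies Gao's quantum union bound [6].

**Proposition 3.** *Let $K_1,\dots,K_n$ be self-adjoint operators on a Euclidean space, with eigenvalues in $[0,1]$. For every vector $f$,*
$$\langle f,f-K_1\cdots K_nf\rangle\le2\sum_j\langle f,f-K_jf\rangle .$$

*Proof.* See Appendix B. □

**Theorem 2.** *Let the sources be independent. Run the repair algorithm with the blocks of the plan $\beta$, carrying out both parts of each decision. The event $N$ that it does not fail has probability at least $1-V(\beta)$. On $N$ it reproduces $\beta^s$, and its remaining decisions $\bar z$ satisfy*
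$$\mathbb E\Big[\mathbf 1_N\sum_t\|\bar z_t-z^s_t\|^2\Big]\le2Q .$$

*Proof.* The statements about $\beta$ follow from Theorem 1 and (ii).

Let $f_l(\sigma)$ be the vector $z^\sigma$ with all stages outside $(t_{l-1}(\sigma),t_l(\sigma)]$ replaced by zero. On $N$, this interval is the same for $\sigma_{l-1},\dots,\sigma_I$ by Proposition 1(a). Step 3 causes no error. Hence, on $N$,
$$\sum_t\|\bar z_t-z_t^s\|^2=\sum_{l=1}^I\|f_l(\sigma_{l-1})-f_l(\sigma_I)\|^2 .\tag{6}$$

Consider the Markov chain $\tilde\sigma_0,\dots,\tilde\sigma_I$ that starts from $P$ and has transition operators
$$K_jg(\sigma)=\rho_j(\sigma)\,\mathbb E[g\mid B_j(\sigma)]+(1-\rho_j(\sigma))\,g(\sigma).$$
On each block, $K_j$ is a convex combination of the averaging projection and the identity. So $K_j$ preserves $P$ and satisfies the hypotheses of Proposition 3 on $L^2(P)$. Applying that proposition to each component of $f_l$ gives
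$$\mathbb E\|f_l(\tilde\sigma_{l-1})-f_l(\tilde\sigma_I)\|^2=2\langle f_l,f_l-K_l\cdots K_If_l\rangle\le2\sum_{j\ge l}\mathbb E\|f_l(\tilde\sigma_{j-1})-f_l(\tilde\sigma_j)\|^2 .\tag{7}$$

Every sequence of forecasts without failure is at least as likely for this chain as for the algorithm. So the expectation of $\mathbf 1_N$ times (6) is at most the sum of (7) over $l$.

For $\sigma'\in B_j(\sigma)$, Proposition 1(a) gives
$$\sum_{l\le j}\|f_l(\sigma)-f_l(\sigma')\|^2=\sum_{t\le t_j(\sigma)}\|z^\sigma_t-z^{\sigma'}_t\|^2 .$$
The operator $K_j$ moves $\sigma$ to such a scenario $\sigma'\ne\sigma$ with the probability that redrawing source $i_j(\sigma)$ produces $\sigma'$. As $j$ varies, $i_j(\sigma)$ runs through all sources. The right sides of (7) therefore sum to $2Q$. □

Finally we drop the standing assumption. Let $\mathcal S$ be any subset of $\times_i\Theta_i$ with at least two elements, and let $P$ be any positive distribution on it. Give each pair of scenarios a weight $\omega\ge0$, with weight zero for pairs omitted from the model. Let $\Omega(u)$ be the total weight of the violated pairs.

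A *cell* is a nonempty set of scenarios obtained by fixing the realizations of a set $R$ of sources. Here $R$ may be any set that some choice of $b$ resolves, exactly, before some stage. Define
$$\eta=\min\Big\{\frac{\omega(A,C\setminus A)}{P(A)}\ :\ C\text{ a cell},\ \ \emptyset\ne A\subset C,\ \ P(A)\le\tfrac12P(C)\Big\},$$
where the numerator is the total weight of the pairs joining the two sets.

A *majority repair* of $u$ is a deterministic policy with the following property. If, at stage $t$, one value of $u^s_t$ has more than half of the probability of the current cell, then the policy chooses that value.

**Lemma 1.** *Suppose the history $h$ has been carried out before stage $t$. Let $C$ be a set of scenarios that agree on all sources resolved by $h$. For a decision $v$, put*
$$A(v)=\{s\in C:u^s_{[t]}=(h,v)\}.$$
*Then every pair joining $A(v)$ to $C\setminus A(v)$ is violated by $u$.*

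*Proof.* Let $s\in A(v)$ and $s'\in C\setminus A(v)$. Every source with $\tau^s_i<t$ is resolved by $h$, so it is not in $\mathcal D(s,s')$. The minimum in (1) is thus at least $t$, while $u^s_{[t]}\neq u^{s'}_{[t]}$. □

**Theorem 3.** *For any scenario set, distribution and weights, every majority repair $\bar u$ of $u$ satisfies*
$$\eta\,P\{\bar u^s\ne u^s\}\le2\,\Omega(u).$$
*Conversely, if every stage has a binary decision other than $b$, then some plan has $W(u)<1$ and $\eta\,(1-W(u))=\Omega(u)$.*

*Proof.* For each stage and each cell $C$ reached at that stage, consider the sets $A(v)$ with $v$ different from the chosen decision. These sets partition the changed scenarios, since a scenario belongs to one only at its first disagreement.

By the majority property, each of them has probability at most $P(C)/2$. Hence $\eta P(A(v))\le\omega(A(v),C\setminus A(v))$. The pairs counted on the right are violated, by Lemma 1. Over all these sets, a pair is counted at most once for each of its two scenarios. Summing proves the bound.

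For the converse, let $(C,A)$ attain $\eta$. Use in all scenarios a common $b$ under which $C$ is a cell of some stage. Let one binary decision of that stage be the indicator of $A$, and keep all other decisions constant. The violated pairs are exactly those joining $A$ to $C\setminus A$. An implementable plan must change all of one of these two sets, and changing $A$ suffices. So $1-W(u)=P(A)$. □

**Corollary 3.** *On a product scenario set, suppose that the $b$-variables of a plan violate $m$ neighboring pairs. Then the componentwise majority vote of [7, section 8.2] changes these variables in at most $2m$ scenarios.*

*Proof.* That vote is a majority repair of the plan $b$ for the uniform distribution. Give weight one to neighboring pairs. Let $A$ be at most half of a cell $C$, and let $e$ neighboring pairs join $A$ to $C\setminus A$. Applying (F1) in $C$ and using $q_i\ge2$ gives $|A|/(2|C|)\le e/(2|C|)$. Hence $\eta\ge S$, and Theorem 3 applies. □

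We add four remarks.

1. The constant $\eta$ is positive exactly when the pairs of positive weight connect every cell. Theorem 3 is thus a quantitative form of the connectivity criterion for sufficient sets of pairs in [3].

2. Independence cannot be removed from Theorem 1. Take two uniform bits that are equal with probability $1-\varepsilon$, and the plan $y_1=\theta_1$. With redrawing from conditional distributions, $V\le2\varepsilon$, but $W=1/2$.

3. Inequality (4) does allow an arbitrary exogenous process $\xi$ that is independent of $\theta$, provided no pair with the same $\theta$ is violated. In that case the algorithm needs to forecast only $\theta$. Apply the proof for each $\xi$, and then apply Jensen's inequality.

4. The forecast cannot be fixed independently of the plan. With uniform binary sources, let $y_1=1$ in a single scenario $\sigma$ and $y_1=0$ elsewhere. Then $V=I2^{-I}$, yet the algorithm started from $\sigma$ is wrong in every other scenario.

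## 7. Repair by pilots

We return to the standing assumption. A *policy with pilots* may observe additional sources before any stage, one at a time and adaptively. Each such observation is a *pilot*. Pilots are idealized as instantaneous tests and are not part of the trajectory. The policy *errs* if its trajectory differs from $u^s$.

The following estimate is the standard hypercontractive argument of Kahn et al. [11] and Friedgut [5], with explicit constants.

**Proposition 4.** *Let $k\ge0$ be an integer and $\delta_k=(p/9)^k/(8(k+1)^2)$. In the setting of (F3), suppose that $A$ has probability $\alpha\le1/2$ and that $\partial_i(A)\le\delta_k$ for all $i$. Then*
$$\alpha\le\frac4{k+1}\sum_i\partial_i(A).$$

*Proof.* See Appendix C. □

**Theorem 4.**

*(a) Let the sources be independent. For every plan and every $\varepsilon>0$, some policy with pilots errs with probability at most $\varepsilon$ and uses on average at most*
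$$2\varepsilon\,(72/p)^{4V(u)/\varepsilon}$$
*pilots over the whole horizon.*

*(b) Let $q\ge2$ and $k\ge1$ be integers, and let $q^{-k}\le\varepsilon\le1/2$. There is a plan on uniform $q$-valued sources with $V(u)\le10k\varepsilon$ for which every policy with error probability at most $\varepsilon$ uses on average at least $\varepsilon q^k$ pilots.*

*Proof.* Part (b) is Example 3. For (a), we observe influential sources and charge them to the total influence, a device used for a single function by Aaronson and Ambainis [1]. Write $V=V(u)$ and $k=\lfloor4V/\varepsilon\rfloor$.

At stage $t$, let $h$ be the history carried out and $C$ the set of scenarios consistent with all observations. Then $C$ is a product space on the unobserved sources. Form the sets $A(v)$ of Lemma 1, and compute $\partial_i$ within $C$.

- If $\partial_i(A(v))>\delta_k$ for some $v$ and some unobserved $i$, pilot source $i$, update $C$, and repeat.
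- Otherwise, carry out a decision $v$ that maximizes $P(A(v))$.

By Lemma 1,
$$P(C)\,\partial_i(A(v))\le\mathbb E\big[\mathbf 1_{A(v)}(1-r_i)\big].\tag{8}$$

A run pilots source $i$ at most once, so the sets $C$ at which this happens are disjoint. By (8), each satisfies $\delta_kP(C)\le\mathbb E[\mathbf 1_C(1-r_i)]$. The expected number of pilots is therefore at most
$$V/\delta_k\le2\varepsilon(k+1)^3(9/p)^k\le2\varepsilon(72/p)^k,$$
where we used $V\le(k+1)\varepsilon/4$ and $k+1\le2^k$.

The scenarios in which the policy errs are partitioned by the sets $A(v)$ that are rejected when a decision is taken. Each such set has conditional probability at most $1/2$ in its set $C$, and satisfies $\partial_i\le\delta_k$ for all unobserved $i$. Proposition 4 and (8) give
$$P(A(v))\le\frac4{k+1}\,\mathbb E\Big[\mathbf 1_{A(v)}\sum_i(1-r_i)\Big].$$
Summing, the error probability is at most $4V/(k+1)\le\varepsilon$. □

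Now suppose that every scenario belongs to at most $d$ violated neighboring pairs, and that no error is allowed. For binary sources and a single binary decision, (F4) shows that $2d^6$ pilots suffice in every scenario. Over several periods, no polynomial bound holds even on average.

**Theorem 5.** *Let the sources be independent uniform bits, and let $d\ge2$. Consider plans in which every scenario belongs to at most $d$ violated neighboring pairs.*

*(a) Every such plan can be carried out without error using on average at most $d^72^d$ pilots.*

*(b) Some such plans require on average at least $2^d/(d+2)$ pilots. The number required in the worst scenario is not bounded by any function of $d$.*

*Proof.* Part (b) is Example 4. For (a), we maintain the property that all scenarios in the current subcube $C$ have the history carried out so far.

At stage $t$, consider the map $s\mapsto u^s_t$ on $C$. If it is constant, no pilot is needed. Otherwise call $(t,C)$ *active*. Neighbors in $C$ with different values form violated pairs, by Lemma 1. By (F2), each nonempty level set therefore has density at least $2^{-d}$ in $C$.

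So the map has at most $2^d$ values and can be encoded by $d$ Boolean functions, each satisfying the hypothesis of (F4). At most $2d^7$ pilots determine $u_t^s$, and the property is maintained.

For an active $(t,C)$, the smallest nonempty level set has density $\alpha\in[2^{-d},1/2]$. By (F2) and concavity, at least $|C|\alpha\log_2(1/\alpha)\ge|C|\,d\,2^{-d}$ violated pairs in $C$ disagree for the first time at stage $t$. No pair is counted for two different $(t,C)$, and there are at most $dS/2$ violated neighboring pairs. The expected number of active stages is thus
$$\sum_{(t,C)\ \text{active}}|C|/S\le2^{d-1}.$$
Multiplying by $2d^7$ proves (a). □

## 8. Extremal examples

In all examples the sources are independent and uniform on $\{0,\dots,q-1\}$, so $p=1/q$. Decisions that are not mentioned are constant.

### 8.1. Changing the plan

*Example 1.* Fix integers $k,n\ge0$ and a multiple $\gamma\in[0,1]$ of $q^{-n}$. There is one period, in which the plan resolves $n$ sources. Another $k+1$ sources are never resolved. For a fraction $\gamma$ of the realizations of the first $n$ sources, $x_1$ lists all $k+1$ unresolved parameters. Otherwise it lists the first $k$ of them.

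Only the unresolved sources cause violations, and $V=(k+\gamma)(1-p)$. An implementable plan that agrees with this plan anywhere has the same first stage. Its decision $x_1$ then depends only on the first $n$ sources. Hence
$$W=(1-\gamma)p^k+\gamma p^{k+1},$$
and $\psi(W)=V$ by Proposition 2. These values of $V$ are dense in $[0,\infty)$.

*Example 2.* Take one source, and let $y_1$ be a guess of $\theta_1$ that costs $\Delta$ if wrong. Then $\phi=\Delta(1-p)$. The plan $y_1=\theta_1$ has cost zero and $V=1-p$, so the coefficient in (5) cannot be lowered.

This plan violates $m_1=q(q-1)/2$ pairs and needs $q-1=2m_1/q$ changes, which attains Corollary 1(a). For even $q$, let $y_1$ instead indicate whether $\theta_1\ge q/2$. One consecutive pair is violated and $q/2$ changes are needed, which attains Corollary 1(b).

### 8.2. Pilots

In the next two examples the sources form $T$ groups of equal size, and the plan resolves group $t$ in period $t$.

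*Example 3.* Let the groups have size $k$, and let $T=\lceil4\varepsilon q^k\rceil\le5\varepsilon q^k$. Put $y_t=1$ if all sources of group $t$ are zero, and $y_t=0$ otherwise. Then
$$V=2Tk\,q^{-k}(1-p)\le10k\varepsilon .$$

Consider a policy with error probability at most $\varepsilon$ that uses $M$ pilots on average. Let $G_t$ be the event that it neither errs nor pilots a source of group $t$ before choosing $u_t$. This event, and the decision taken on it, do not depend on group $t$. So the first error occurs at stage $t$ with probability at least $q^{-k}\Pr(G_t)$. Therefore
$$\varepsilon\ge q^{-k}\sum_t\Pr(G_t)\ge q^{-k}\big(T(1-\varepsilon)-M\big).$$
Since $T(1-\varepsilon)\ge2\varepsilon q^k$, we obtain $M\ge\varepsilon q^k$.

*Example 4.* Let $q=2$ and let the groups have size $d$. Call a group *light* if it contains at most one 1. Put $y_t=1$ if group $t$ is all zero and no earlier group is light, and $y_t=0$ otherwise.

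In any scenario, only a source of the first light group can give a violated neighboring pair. So every scenario belongs to at most $d$ such pairs.

A policy that never errs must pilot a source of group $t$ whenever no earlier group is light. In the all-ones scenario it needs at least $T$ pilots. On average it needs at least
$$\sum_{t=1}^T\big(1-(d+1)2^{-d}\big)^{t-1}.$$
This tends to $2^d/(d+1)$, so it exceeds $2^d/(d+2)$ for large $T$.

## 9. Conclusions

For independent sources, the reduction of non-anticipativity to neighboring scenarios is stable, with no loss in the number of periods or sources. Re-planning on one sampled forecast achieves the optimal worst-case bound for uniform sources with equally many realizations. The majority vote of [7] also has a guarantee, and for dependent sources stability is governed by the expansion of the cells. For independent sources, early observations can replace changes to the plan, but their number may have to be exponential in the violation.

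The results are worst-case bounds, and we report no computations. We have not determined the best constant in Theorem 2, the best constant in the exponent of Theorem 4, or the polynomial factor in Theorem 5.

## A. Proof of Proposition 1

Let $i=i_j(s)$, $t=t_j(s)$ and $s'\in B_j(s)$. By (1), $u^s_{[t]}=u^{s'}_{[t]}$. The two scenarios therefore have the same sources with time at most $t$, and these sources have the same times. There are at least $j$ of them, and they precede all other sources in both lists. This proves (a).

The block $B_j(s)$ consists of the scenarios that agree with $s$ outside source $i$ and have history $u^s_{[t]}$. By (a), the same description defines $B_j(s')$. So the blocks partition $\mathcal S$. The number $\rho_j(s)$ is the $P_i$-probability of the realizations of source $i$ that occur in the block. This proves (b).

For each $s$, the sequence $i_1(s),\dots,i_I(s)$ lists every source once. This proves (c). □

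## B. Proof of Proposition 3

Put $f_n=f$, $f_{j-1}=K_jf_j$ and $L_j=\mathrm{Id}-K_j$. The quantity to be bounded is
$$\Lambda=\langle f,f-f_0\rangle=\sum_j\langle f,L_jf_j\rangle .$$
Since $K_j-K_j^2$ is positive semidefinite, $\langle f_j,L_jf_j\rangle\le\|f_j\|^2-\|f_{j-1}\|^2$. Hence
$$\sum_j\langle f_j,L_jf_j\rangle\le\|f\|^2-\|f_0\|^2=2\Lambda-\|f-f_0\|^2\le2\Lambda .$$
Each $L_j$ is positive semidefinite, so $\Lambda\ge0$, and the Cauchy–Schwarz inequality gives $\Lambda^2\le2\Lambda\sum_j\langle f,L_jf\rangle$. The result follows. □

## C. Proof of Proposition 4

Let $f=\mathbf 1_A=\sum_Jf_J$. Put $D_if=f-\mathbb E_if=\sum_{J\ni i}f_J$, where $\mathbb E_i$ averages over coordinate $i$. Write $\partial_i=\partial_i(A)$. Conditioning on the other coordinates shows that
$$\|D_if\|_2^2=\partial_i,\qquad\|D_if\|_1=2\partial_i .$$
Since $|D_if|\le1$, we have $\|D_if\|_{4/3}^2\le(2\partial_i)^{3/2}$. By (F3) and $\partial_i\le\delta_k$,
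$$\sum_{J\ni i,\ |J|\le k}\|f_J\|_2^2\le(9/p)^{k/2}(2\partial_i)^{3/2}\le\frac{\partial_i}{k+1}.$$
Also $\sum_J|J|\,\|f_J\|_2^2=\sum_i\partial_i$, so the terms with $|J|>k$ contribute at most $\sum_i\partial_i/(k+1)$. Therefore
$$\frac\alpha2\le\alpha(1-\alpha)=\sum_{J\ne\emptyset}\|f_J\|_2^2\le\frac2{k+1}\sum_i\partial_i .\qquad\square$$
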